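# Label-Free Constrained Stabilization on the $n$-Sphere with Nondegenerate Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether stabilization on the $n$-sphere, $n\ge2$, among $N$ disjoint conic constraints requires singling out one of the cones. For fully actuated kinematics, we study navigation functions that are defined for every target and every unordered set of cones and vary continuously with them in the $C^2$ sense. They exist if and only if $N\le2$, or $n$ is odd, or $(n,N)=(2,3)$. The least number of undesired equilibria is $N-1$ for $N\le2$, it is $N+1$ for odd $n$ and $N\ge3$, and it is ten for three cones on the $2$-sphere. In all other cases, every safe and locally stabilizing feedback that varies continuously with these data in the $C^1$ sense has a degenerate equilibrium for some target and cones.

*Key words:* Constrained control; unit $n$-sphere; navigation functions; undesired equilibria; configuration spaces.

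## 1 Introduction

The boresight of a telescope and the spin axis of a satellite are points of the $2$-sphere, and a unit quaternion is a point of the $3$-sphere. Such states often have to reach a target while staying outside several cones. In Euclidean space, Koditschek and Rimon (1990) solved the analogous problem with navigation functions. Their critical points are nondegenerate, so small $C^1$ errors in the closed loop cannot create new equilibria. Berkane and Dimarogonas (2019) carried this solution to the $n$-sphere by projecting stereographically from the center of one cone, which becomes the outer wall of a Euclidean sphere world. Lee and Mesbahi (2014) used barrier potentials for attitude constraints. Sawant and Tayebi (2025, 2026) obtained almost global stabilization directly on the sphere, including for star-shaped constraints and second-order dynamics.

A Euclidean sphere world comes with a distinguished wall, but nothing distinguishes one cone on a sphere. For a fixed scene the choice is harmless. If a sensor reports an unordered list of identical cones, however, no continuous rule can select one, because two cones can trade places. To our knowledge, it has not been asked whether another design can avoid the choice and keep its equilibria nondegenerate. The obstructions of Kvalheim and Koditschek (2021) and de Sa and Ames (2026) concern one fixed system and safe set, whereas here each individual scene is solvable.

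The closest results concern adding points continuously to a configuration on $\mathbb S^2$. Gonçalves and Guaschi (2005) derived congruences from periodic braids. Chen (2017) classified the ways to add one point to at least five ordered points. Chen and Salter (2018) determined how many points can be added to at least six unordered points, and used elliptic curves for four points. Our problem has many new points and one distinguished old point, the target, so these theorems do not decide it. On $\mathbb S^2$ we adopt their use of periodic mapping classes and reduction systems.

In this work we settle the question for all $n\ge2$ and all $N$, and we find the exact number of undesired equilibria that a navigation function needs. On $\mathbb S^2$, giving up the distinguished cone costs nothing for one or two cones. For three cones it raises the number of undesired equilibria from two to ten. For four or more it forces a degenerate equilibrium in some scene, even for $C^1$ feedback that is not a gradient.

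**Notation:** $\mathbf d$ is the geodesic distance on $\mathbb S^n\subset\mathbb R^{n+1}$, $\nabla$ is the gradient, $(\cdot)^+$ is the pseudo-inverse, $e_i$ is the $i$-th basis vector, and $\mathfrak S_N$ is the symmetric group. The stereographic projection from $b\in\mathbb S^n$ is $\psi_b(x)=(x-(b^\top x)b)/(1-b^\top x)\in b^\perp$. On an even-dimensional Euclidean space, $J$ is a fixed orthogonal map with $J^2=-I$.

## 2 Problem Formulation

Let $n\ge2$ and $N\ge1$. We consider
$$\dot x=\Pi(x)u,\qquad x\in\mathbb S^n,\quad u\in\mathbb R^m,$$
where $\Pi$ is smooth and $\mathrm{Im}\,\Pi(x)\subseteq\mathsf T_x\mathbb S^n$. The forbidden zones are $\mathcal O_i=\{x:\mathbf d(x,a_i)<\theta_i\}$, with $\theta_i\in(0,\pi/2)$ and $i=1,\dots,N$. The target is $x_d$.

**Assumption 1.**

1. $\mathrm{rank}\,\Pi(x)=n$ for all $x\in\mathbb S^n$.
2. $\mathbf d(a_i,a_j)>\theta_i+\theta_j$ for $i\ne j$.
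3. $\mathbf d(x_d,a_i)>\theta_i$ for all $i$.

By item 1, any tangent vector field can be realized as a closed loop. A *scene* is a pair $s=(x_d,\{(a_i,\theta_i)\})$ satisfying items 2 and 3, in which the cones form an **unordered** set. The scenes form a connected manifold $\mathcal S$. The free space $\mathcal M_s=\mathbb S^n\setminus\bigcup_i\mathcal O_i$ is homotopy equivalent to a wedge of $N-1$ spheres of dimension $n-1$.

A *label-free feedback* is a law $u=\kappa(x,s)$, defined for all $s\in\mathcal S$ and $x\in\mathcal M_s$, whose closed loop $f_s(x)=\Pi(x)\kappa(x,s)$ and Jacobian $Df_s(x)$ are continuous in $(x,s)$. It is *regular* if, for every scene:

- **(R1)** $f_s$ never points out of $\mathcal M_s$, so that $\mathcal M_s$ is forward invariant;
- **(R2)** $x_d$ is an asymptotically stable equilibrium;
- **(R3)** every equilibrium in $\mathcal M_s$ is nondegenerate, that is, $Df_s$ is invertible there.

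Equilibria other than $x_d$ are *undesired*. The feedback is *coordinate-free* if $f_{Rs}(Rx)=Rf_s(x)$ for all $R\in O(n+1)$.

A *navigation function* is a $C^2$ Morse function $\phi:\mathcal M_s\to[0,1]$ whose only zero and only local minimum is $x_d$, and for which $\partial\mathcal M_s=\phi^{-1}(1)$ is a regular level. A family $(\phi_s)_{s\in\mathcal S}$ of such functions is *label-free* if $\phi_s$ and its first two derivatives in $x$ are continuous in $(x,s)$. Then $u=-\Pi(x)^+\nabla\phi_s(x)$ is a regular label-free feedback, and it stabilizes $x_d$ almost globally (Koditschek and Rimon, 1990). Its number of equilibria does not depend on $s$.

**Problem 1.** Decide when a regular label-free feedback exists. Find the least number $\nu(n,N)$ of undesired equilibria of a label-free navigation function, where $\nu=\infty$ if there is no such function.

## 3 Main Results

We start with the constructions. A *seed* is a family of Morse functions $\gamma_s:\mathbb S^n\to[0,\infty)$, smooth in $(x,s)\in\mathbb S^n\times\mathcal S$, whose only zero and only local minimum is $x_d$. It has *type* $0$, $1$ or $2$ if, in every scene, every center $a_i$ is respectively a local maximum, a regular point, or a critical point of Morse index $n-1$. The first lemma combines the formula of Koditschek and Rimon (1990) with the collapse of obstacles to points used by Loizou (2017).

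**Lemma 1.** *Suppose that a seed of type $\ell$ has $q$ critical points other than the target and the centers. Then there is a label-free navigation function with $q+\ell N$ undesired equilibria. It can be taken $O(n+1)$-invariant if the seed is.*

**Proof.** Put $\beta(x)=\prod_i\|x-a_i\|$, and let $V=\gamma_s\beta^{-\varepsilon}$ away from the centers. We locate the critical points of $V$ as $(s,\varepsilon)\to(s_0,0^+)$.

Outside small balls of fixed radius about the centers, $V\to\gamma_{s_0}$ in $C^2$. Its critical points there are therefore nondegenerate and match those of $\gamma_{s_0}$, with the same Morse indices. The minimum stays at $x_d$, where $V$ vanishes.

In normal coordinates $y$ about $a_i$,
$$\log V=\log\gamma_s(y)-\varepsilon\log\|y\|+\varepsilon h_s(y),$$
with $h_s$ smooth. If the ball is small, a critical point in it satisfies $\varepsilon/2\le\|y\|\,\|\nabla\log\gamma_s(y)\|\le2\varepsilon$. Put $y=\varepsilon w$ for type 1 and $y=\sqrt\varepsilon\,w$ otherwise. All these critical points then lie in a fixed compact annulus in $w$. On any such annulus, up to an additive constant, $\varepsilon^{-1}\log V$ converges in $C^2$ to
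$$g^\top w-\log\|w\|\qquad\text{or}\qquad\tfrac12w^\top Hw-\log\|w\|,$$
respectively. Here $g$ and $H$ are the gradient and Hessian of $\log\gamma_{s_0}$ at $a_i$.

Write $\hat w=w/\|w\|$. The first function has the single critical point $g/\|g\|^2$, with Hessian $\|g\|^2(2\hat w\hat w^\top-I)$. The critical points of the second satisfy $Hw=\lambda w$ with $\lambda=\|w\|^{-2}$. There are none for type 0. There are two for type 2, with Hessian $H+\lambda(2\hat w\hat w^\top-I)$. Each of these Hessians has one positive and $n-1$ negative eigenvalues. Thus each ball contains exactly $\ell$ critical points of $V$, all nondegenerate saddles.

This description holds for all $\varepsilon$ below a threshold that is locally uniform in $s$. A partition of unity gives a smooth $k(s)\ge3$ such that $\varepsilon=1/k(s)$ is below the threshold.

Similarly, choose a smooth $\delta(s)>0$ such that the closed caps of radii $\theta_i+\delta$ are disjoint and miss $x_d$. Let $\alpha$ be a smooth nonincreasing function, equal to $1$ near $0$ and to $0$ on $[1/2,\infty)$. On the $i$-th enlarged cap, let $T$ keep the direction from $a_i$ and replace $r_i=\mathbf d(x,a_i)$ by
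$$r_i-\theta_i\,\alpha\big((r_i-\theta_i)/\delta\big).$$
Elsewhere let $T$ be the identity. Then $T$ is smooth on $\mathcal M_s$ and maps its interior diffeomorphically onto the sphere minus the centers. Set
$$\phi_s=\frac{\gamma_s}{(\gamma_s^k+\beta)^{1/k}}\circ T.\tag{1}$$
In the interior, $\phi_s=\big(V/(1+V^k)^{1/k}\big)\circ T$, so its critical points correspond to those of $V$, with the same Morse indices. Near $\partial\mathcal O_i$ we have $\|T(x)-a_i\|=2\sin((r_i-\theta_i)/2)$. Hence $\phi_s$ is smooth there, and the boundary is its regular level $1$.

If the seed is invariant, the admissible values of $k$ and $\delta$ form intervals that are constant along $O(n+1)$-orbits. Averaging $k$ and $\delta$ over the group makes (1) invariant. ∎

**Lemma 2.** *We have $\nu(n,1)=0$, $\nu(n,2)\le1$ and $\nu(2,3)\le10$, and $O(n+1)$-invariant functions achieve these bounds. If $n$ is odd, then $\nu(n,N)\le N+1$.*

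**Proof.** For $b\ne x_d$, consider
$$\gamma=\frac{\|x-x_d\|^2}{\|x-x_d\|^2+\|x-b\|^2}.\tag{2}$$
Away from $b$ it equals $t/(1+t)$, where $t$ is a constant multiple of $\|\psi_b(x)-\psi_b(x_d)\|^2$. Its only critical points are a nondegenerate minimum at $x_d$ and, by symmetry, a nondegenerate maximum at $b$. For $N=1$, taking $b=a_1$ gives a seed of type 0 with $q=0$. For odd $n$, taking $b=\cos(\delta)x_d+\sin(\delta)Jx_d$ gives a seed of type 1 with $q=1$.

For the other cases, we project from the target. Let $\xi=\psi_{x_d}(x)$ and $c_i=\psi_{x_d}(a_i)$. For $N=2$, take
$$\gamma=\big(1+\|\xi-c_1\|^2\|\xi-c_2\|^2\big)^{-1/2}.\tag{3}$$
After a translation, $c_1=-c_2=c$, and the product equals $(\|\xi\|^2+\|c\|^2)^2-4(c^\top\xi)^2$. Its critical points are the nondegenerate minima $\pm c$ and the origin, where the Hessian is $4\|c\|^2I-8cc^\top$. This gives type 0 with $q=1$.

For $(n,N)=(2,3)$, identify $x_d^\perp$ with $\mathbb C$ by any linear isometry and put
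$$P=\prod_{i=1}^3(\xi-c_i),\qquad Q=2PP''-(P')^2,\qquad\gamma=(1+|Q|^2)^{-1/4}.\tag{4}$$
The modulus $|Q|$ does not depend on the isometry. The polynomial $Q$ has degree four, and
$$Q'=12P,\qquad Q(c_i)=-P'(c_i)^2\ne0.$$
Hence $Q$ has four simple roots, none of them a center, and these are nondegenerate maxima of $\gamma$. The other finite critical points of $\gamma$ are the $c_i$. They are nondegenerate saddles because $Q(c_i)Q''(c_i)\ne0$. This gives type 2 with $q=4$, and $q+2N=10$.

In the chart $\eta=\xi/\|\xi\|^2$ about $x_d$, both (3) and (4) equal $\|\eta\|^2$ times a positive smooth function. They are therefore seeds. All the seeds except the one using $J$ are invariant, and Lemma 1 applies. ∎

The polynomial $Q$ is the classical third division polynomial of the elliptic curve $y^2=P(\xi)$. Chen and Salter (2018) used torsion points of such curves to add points to configurations. What matters here is that the saddles of $|Q|$ fall exactly on the centers.

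We turn to the obstructions. For a nondegenerate equilibrium $z$, let $\operatorname{ind}(z)=\operatorname{sign}\det(-Df_s(z))$.

**Lemma 3.** *If a regular label-free feedback exists, then one exists that points strictly inward on $\partial\mathcal M_s$, and it can be taken coordinate-free if the first one is. For any strictly inward regular label-free feedback, the undesired equilibria form a finite covering of $\mathcal S$ on which $\operatorname{ind}$ is locally constant, and*
$$\sum_{z\ne x_d}\operatorname{ind}(z)=(-1)^{n-1}(N-1).\tag{5}$$

**Proof.** Add $\eta\sum_i\alpha((r_i-\theta_i)/\delta)\nabla r_i$ to $f_s$, with $\eta>0$. This makes the field strictly inward and leaves it unchanged near $x_d$. Property (R3) persists for small $\eta$, locally uniformly in $s$, because a limit of degenerate equilibria is degenerate. Choose $\eta(s)$ by a partition of unity, and average it over $O(n+1)$ in the coordinate-free case.

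For a strictly inward field all equilibria are interior, so compactness and the implicit function theorem give the covering. By (R2) and (R3), $\operatorname{ind}(x_d)=1$. The Euler characteristic of $\mathcal M_s$ is $1+(-1)^{n-1}(N-1)$, and the Poincaré–Hopf theorem gives (5). ∎

From now on feedbacks are strictly inward. Let $\mathcal C$ be the space of ordered tuples $c=(x_d,a_1,\dots,a_N)$ of distinct points. We turn $c$ into a scene by setting every $\theta_i$ equal to one third of the least distance between its points.

For $n\ge3$, the space $\mathcal C$ is simply connected, since collisions have codimension $n$ in $(\mathbb S^n)^{N+1}$. The undesired equilibria then form a finite set $Z$ of continuous maps $z:\mathcal C\to\mathbb S^n$ that never meet. The group $\mathfrak S_N$ acts on $Z$ by $(gz)(c)=z(g^{-1}c)$, preserving $\operatorname{ind}$. It acts in the same way on the centers, regarded as maps on $\mathcal C$.

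**Lemma 4.** *Let $n\ge3$ and $N\ge3$. For any regular label-free feedback, some $g\in\mathfrak S_N$ of prime order fixes at most one center but at least two elements of $Z\cup\{a_1,\dots,a_N\}$.*

**Proof.** Suppose not. If $g$ has prime order $p$ and fixes no center, then $p$ divides $N$, so the sum (5) is nonzero modulo $p$. Thus $g$ fixes some $z_g\in Z$, which is unique by our supposition. The normalizer of $\langle g\rangle$ therefore fixes $z_g$.

If $N$ is odd, label the centers by $\mathbb Z/N$ and take $g:i\mapsto i+N/p$ for a prime $p$ dividing $N$. The involution $i\mapsto-i$ normalizes $\langle g\rangle$. It fixes $z_g$ and exactly one center, a contradiction.

If $N$ is even, let $g$ be an involution fixing no center. For every transposition $t$, the involutions $g$ and $tgt$ commute, so $tz_g=z_{tgt}=z_g$. Hence all of $\mathfrak S_N$ fixes $z_g$. A prime-order power of an $(N-1)$-cycle gives the same contradiction. ∎

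**Lemma 5.** *Let $N\ge3$. There is no regular label-free feedback if $n\ge4$ is even, and there is no coordinate-free one if $n\ge3$.*

**Proof.** Take $g$ from Lemma 4, of order $p$, with two fixed elements $y$ and $y'$. Since $g$ fixes at most one center, there are distinct $\lambda_i\in\mathbb C$ with $\lambda_{g(i)}=e^{2\pi\sqrt{-1}/p}\lambda_i$. To an orthonormal triple $(x,v_1,v_2)$, associate the configuration $c$ with target $x$ and centers
$$a_i=\psi_x^{-1}\big(\operatorname{Re}(\lambda_i)v_1+\operatorname{Im}(\lambda_i)v_2\big).\tag{6}$$
Rotating $(v_1,v_2)$ by $2\pi/p$ in its plane replaces $c$ by $g^{-1}c$. This changes neither $y(c)$ nor $y'(c)$.

*Even $n\ge4$.* Let $w\in x^\perp$ be the unit vector along $\psi_x(y(c))-\psi_x(y'(c))$. Then $(x,v_1,v_2)\mapsto(x,w)$ and $(x,v_1,v_2)\mapsto(x,v_1)$ are two maps over $\mathbb S^n$, from the bundle of orthonormal triples to the unit tangent bundle.

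The fiber $\Phi$ of the first bundle is an $\mathbb S^{n-2}$-bundle over $\mathbb S^{n-1}$ with section $j(v)=(v,Jv)$. Hence $H_{n-1}(\Phi)=\mathbb Z[j]$. Let $\omega\in H_{n-1}(\Phi)$ be the image of the generator of $\pi_n(\mathbb S^n)$ under the connecting and Hurewicz maps. By naturality, both $w_*\omega$ and $(v_1)_*\omega$ equal the corresponding class of the unit tangent bundle. That class is $\pm2[\mathbb S^{n-1}]$, because $\mathbb S^n$ has Euler number $2$. Since $v_1\circ j$ is the identity, $\deg(w\circ j)=1$.

On the other hand, $w\circ j$ is invariant under $v\mapsto e^{2\pi J/p}v$. It factors through a $p$-fold covering of an oriented lens space, so $p$ divides its degree. This is a contradiction.

*Coordinate-free feedback, $n\ge3$.* The group $O(n+1)$ acts on $Z$ by $(Rz)(c)=Rz(R^{-1}c)$, and its identity component acts trivially. If a configuration lies on a great circle, its equilibria are therefore fixed by $SO(n-1)$ and lie on that circle. A reflection fixing the circle then fixes every $z$ at this configuration, and hence fixes $z$ as an element of $Z$. Thus $z(Rc)=Rz(c)$ for all $R\in O(n+1)$.

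For $c$ as in (6), let $R$ fix $x$, rotate $(v_1,v_2)$ by $2\pi/p$, and act as $-I$ on the remaining directions. Then $Ry(c)=y(g^{-1}c)=y(c)$, which forces $y(c)=-x$. Likewise $y'(c)=-x$, a contradiction. ∎

For $n=2$ the space $\mathcal C$ is not simply connected, and we need orientation-preserving mapping classes of a sphere with marked points. A *disc* will always contain a marked point and is taken up to isotopy. We write $|K|$ for the number of marked points in a disc $K$, and we identify a marked point with a small disc around it. When restricting a mapping class to a subsurface, we collapse each complementary disc to a marked point. We use three standard facts (see also Farb and Margalit, 2012).

- **(M1)** A finite group of mapping classes of a sphere with at least three marked points is realized by rotations (Kerckhoff, 1983). In particular, a nontrivial element of finite order cannot preserve each of three disjoint discs, and a finite group fixing a marked point is cyclic.
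- **(M2)** A mapping class $f$ has a canonical system $\mathcal R(f)$ of disjoint essential curves, with $\mathcal R(hfh^{-1})=h\mathcal R(f)$. On each complementary component, a power of $f$ is trivial or pseudo-Anosov. The systems of commuting classes do not cross. If $f$ is pseudo-Anosov on an invariant subsurface, the essential boundary curves of that subsurface belong to $\mathcal R(f)$ (Birman et al., 1983).
- **(M3)** A pseudo-Anosov class generates a finite-index subgroup of its centralizer (McCarthy; see Ivanov, 1992). Hence the finite-order elements of the centralizer form a subgroup, and its other elements are pseudo-Anosov.

**Lemma 6.** *We have $\nu(2,3)\ge10$. For $n=2$ and $N\ge4$, there is no regular label-free feedback.*

**Proof.** Suppose that such a feedback exists, with $N\ge3$. In a stereographic chart, place the target at $\infty$ and the centers $a_1,\dots,a_N$ in cyclic order at the $N$-th roots of unity. Call these $N+1$ points *old*. Let $G$ be the group of mapping classes that fix $\infty$ and permute the centers. Let $\hat G$ be the corresponding group when the undesired equilibria are also marked.

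By Lemma 3, loops of scenes carry the equilibria along. This gives a homomorphism $\pi_1(\mathcal C/\mathfrak S_N)\to\hat G$ lifting the usual surjection onto $G$, whose kernel has order two. The kernel of $\hat G\to G$ is a braid group of a punctured sphere, and so is torsion-free. We therefore obtain a homomorphism $g\mapsto\hat g$ that splits $\hat G\to G$ and preserves $\operatorname{ind}$.

Let $\rho\in G$ be the rotation by $2\pi/N$, and let $\sigma_i$ be the half twist along the side $[a_i,a_{i+1}]$. Then $\sigma_{i+1}=\rho\sigma_i\rho^{-1}$, and $\rho$ and $\sigma_1$ generate $G$. Rotating a regular $(N-1)$-gon about one further center shows that $G$ also contains an element $\epsilon$ of order $N-1$ that fixes a center.

By (M1), $\hat\rho$ permutes the undesired equilibria in orbits of size $N$, apart from at most one fixed point. By (5), such a fixed point $z$ exists, and $\operatorname{ind}(z)=1$.

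*Step 1: $N=3$.* The number of undesired equilibria of index $+1$ is $1$ modulo $3$. It is even, because the involution $\hat\epsilon$ already fixes two old points. So it is at least $4$. By (5), at least $6$ equilibria have index $-1$. This proves $\nu(2,3)\ge10$.

*Step 2: lifts of twists.* From now on $N\ge4$. Call a disc *light* if it contains at most two old points. Two light discs cannot cover the sphere, so if their boundaries are disjoint, the discs are disjoint or nested.

Let $g$ be a half twist or Dehn twist about a curve $a$ enclosing exactly two old points, and let $C\subseteq G$ be its centralizer. Each curve of $\mathcal R(\hat g)$ is fixed by the lift of a finite-index subgroup of $C$. The group $C$ contains the twists about $a$ and about all curves disjoint from $a$. After the equilibria are forgotten, the curve therefore crosses none of these, so it is $a$ or is inessential. Thus it bounds a light disc. If that disc contains two old points, they are the two enclosed by $a$.

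Consider these light discs together with the marked points, and call the maximal ones the *holes* of $g$. Their complement $Y(g)$ is a component as in (M2), and the lift of $C$ acts on it. We claim that
$$\hat g\text{ is trivial on }Y(g);\text{ in particular, it preserves every hole.}\tag{7}$$
Choose one old point inside $a$ and three outside. They lie in four different holes. Keeping only these holes maps a finite-index subgroup of $C$ onto a finite-index subgroup of the pure mapping class group of four points, which is free of rank two. By (M3), $\hat g$ is not pseudo-Anosov on $Y(g)$, so it has finite order there. It fixes the holes of the three outside points, and (M1) gives (7).

Let $K_0\supset K_1\supset\dots\supset K_r=\{z\}$ list the light discs containing $z$ that are bounded by curves of $\mathcal R(\hat\sigma_1)$, followed by $z$ itself. Then $K_0$ is a hole, so $\hat\sigma_1K_0=K_0$. If $\sigma_{1+j}$ commutes with $\sigma_1$, then $K_l$ and $\hat\rho^jK_l$ are nested and contain equally many marked points. Therefore
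$$\hat\rho^jK_l=K_l\qquad(2\le j\le N-2,\quad 0\le l\le r).\tag{8}$$

*Step 3: $N\ge5$.* By (8) with $j=2,3$, the disc $K_0$ is preserved by $\hat\rho$, and hence by the lift of all of $G$. It contains no center, since it would contain all of them. It does not contain $\infty$, since $\hat\rho$ would then preserve the three disjoint discs $z$, $\infty$ and the complement of $K_0$. Now $\hat\epsilon$ preserves $K_0$, $\infty$ and a center, contradicting (M1).

*Step 4: $N=4$, a bound on invariant discs.* Let $\tau_i$ be the Dehn twist about the curve surrounding the radial ray from $a_i$ to $\infty$. Then $\tau_4=(\sigma_1\sigma_2\sigma_1)^2$ commutes with $\sigma_1$ and $\sigma_2$, and $\tau_3$ commutes with $\sigma_1$. By the lantern relation, $\sigma_1^2\sigma_3^{-2}$ is the product of $\tau_3$ and $\tau_4$ in a suitable order. Let $H_i$ be the hole of $\tau_i$ containing $z$. These holes are permuted by $\hat\rho$, so $h:=|H_i|$ does not depend on $i$.

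First, $\infty\notin H_4$. Indeed, the half twist along the diagonal $[a_1,a_3]$ commutes with $\rho^2$ and $\tau_4$. By (7), one of its holes $D$ contains both $a_1$ and $a_3$. Since $\hat\rho^2$ preserves $D$, $\infty$ and $z$, (M1) gives $z\in D$. So $D$ and $H_4$ are nested, and the larger one, being light, cannot contain $\infty$.

Next we claim that
$$\hat\sigma_1K_l=K_l\quad\Longrightarrow\quad|K_l|>h.\tag{9}$$
Otherwise, nesting gives $K_l\subseteq H_4$ and $\hat\rho K_l\subseteq H_4$. These two discs are preserved by $\hat\sigma_1$ and $\hat\sigma_2$, respectively. Both classes permute the holes of $\tau_4$, so both preserve $H_4$. Thus $H_4$ contains none of $a_1,a_2,a_3$. By (7), $\hat\sigma_1\hat\sigma_2\hat\sigma_1$ acts on $Y(\tau_4)$ as an involution exchanging the holes of $a_1$ and $a_3$. It fixes three distinct holes, namely those of $a_2$, $\infty$ and $z$. This contradicts (M1).

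*Step 5: $N=4$, descent.* We show that $\hat\sigma_1K_l=K_l$ implies $\hat\sigma_1K_{l+1}=K_{l+1}$. Induction then contradicts (9), because $|K_r|=1$.

By (8), $K_l$ is also preserved by $\hat\rho^2$ and $\hat\sigma_3$. Cut along $\mathcal R(\hat\sigma_1)\cup\mathcal R(\hat\sigma_3)$, and let $X$ be the component just inside $\partial K_l$. All three classes preserve $X$. By (8), the chain of discs about $z$ is the same for $\sigma_1$ and $\sigma_3$, so $K_{l+1}$ is a complementary disc of $X$.

We first show that $w=\hat\sigma_1\hat\sigma_3^{-1}$ has finite order on $X$. Let $X_1\supseteq X$ be the component obtained by cutting along $\mathcal R(\hat\sigma_1)$ alone.

- If $\hat\sigma_1$ has finite order on $X_1$, then it and its commuting conjugate $\hat\sigma_3$ have finite order on $X$, and so does $w$.
- Otherwise $\hat\sigma_1$ is pseudo-Anosov on $X_1$. It preserves $\mathcal R(\hat\sigma_3)$, so $X=X_1$. Let $i\in\{3,4\}$. By (9), $K_l$ lies in no hole of $\tau_i$. Hence $\partial K_l$ lies in $Y(\tau_i)$ and does not belong to $\mathcal R(\hat\tau_i)$. By (7), $\hat\tau_i$ preserves $K_l$, and hence $X_1$. By (M2) it is not pseudo-Anosov there, so by (M3) it has finite order there. The lantern relation and (M3) show that $w^2$ has finite order on $X$.

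Now let $\iota$ be the restriction of $\hat\rho^2$ to $X$. The subsurface $X$ has at least three complementary discs. By (M1), $\iota$ fixes only the outer one and $K_{l+1}$, so it is an involution. The involutions $\iota$ and $\hat\sigma_1\iota\hat\sigma_1^{-1}=w\iota$ generate a finite group that fixes the outer disc. This group is cyclic by (M1), so the two involutions coincide. Thus $\hat\sigma_1$ commutes with $\iota$ on $X$, and it preserves $K_{l+1}$. ∎

It remains to show that $N+1$ is optimal in odd dimensions. Let $\mathcal E_q$ be the space of ordered $q$-tuples of distinct points of $\mathbb R^3$, and let $W_q\subset\mathbb R^q$ be the representation of $\mathfrak S_q$ on vectors with zero sum. We use the same letter for a representation and its associated vector bundle. We need two known facts.

- **(E1)** If $q$ is a power of a prime $p$, the Euler class of $W_q\oplus W_q$ over $\mathcal E_q/\mathfrak S_q$ is nonzero modulo $p$ (Karasev, 2010, Lemma 2.1 and Remark 2.2; Blagojević and Ziegler, 2014, Section 4).
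- **(E2)** A class in $H^*(\mathfrak S_4;\mathbb F_2)$ is determined by its restrictions to $\langle(12),(34)\rangle$ and $\langle(12)(34),(13)(24)\rangle$ (Adem and Milgram, 2004, Chapter VI).

**Lemma 7.** *If $n\ge3$ and $N\ge3$, then $\nu(n,N)\ge N+1$.*

**Proof.** The Morse inequalities give at least $N-1$ saddles of Morse index $n-1$. By (5), the number of undesired equilibria has the parity of $N-1$. It therefore suffices to exclude a label-free navigation function whose undesired equilibria are exactly $N-1$ such saddles.

Fix the target and embed $\mathcal E_N$ in $\mathcal C$ by inverse stereographic projection. An *oriented saddle* $o$ is a saddle with a choice of one of its two ascending directions, and $\bar o$ is the opposite choice. Since $\mathcal E_N$ is simply connected, oriented saddles are defined globally. Let $U$ be the representation of $\mathfrak S_N$ that they span, subject to $\bar o=-o$. It has dimension $N-1$.

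*Step 1: an isomorphism $U\to W_N$.* Leaving a saddle $z$ in the direction $o$, we enter a component of $\{\phi>\phi(z)\}$. Let $L(o,c)$ be the set of indices $i$ for which this component contains $\partial\mathcal O_i$. It is nonempty because $\phi$ has no interior local maximum.

The condition $i\in L(o,c)$ is open in $c$. Indeed, it is witnessed by a short segment from $z$ on which $\phi$ has positive second derivative, followed by a compact path on which $\phi>\phi(z)$. Let $m_{o,i}(c)$ be the distance from $c$ to the complement of this open set, truncated at $1$, in an $\mathfrak S_N$-invariant metric. Define linear maps $A_c:U\to W_N$ by
$$A_c(o)=\mu_o-\mu_{\bar o},\qquad\mu_o=\frac{\sum_im_{o,i}(c)e_i}{\sum_im_{o,i}(c)}.$$
They are continuous in $c$ and equivariant.

Let $W^t$ be the span of the vectors $e_i-e_j$ for which $\partial\mathcal O_i$ and $\partial\mathcal O_j$ lie in the same component of $\{\phi>t\}$. Then $W^t=0$ for $t$ near $1$, and $W^0=W_N$. As $t$ decreases through a critical value, each saddle at that level joins the components entered by $o$ and $\bar o$. It thereby adds a generator $e_i-e_j$ with $i\in L(o,c)$ and $j\in L(\bar o,c)$. This generator equals $A_c(o)$ modulo $W^t$. By descending induction, $A_c$ is onto, and hence invertible. For a highest saddle, the same argument gives
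$$A_c(o)=e_i-e_j\quad\text{for some }i\ne j.\tag{10}$$

*Step 2: three-cycles fix every saddle.* This is automatic for $N=3$. It also holds for $N\ge5$, because the alternating group is then simple and has more than $(N-1)!$ elements. Under this hypothesis, $\mathbb Z_3=\langle(123)\rangle$ acts trivially on $U$.

Appending $N-3$ distant points gives a $\mathbb Z_3$-equivariant map $\mathcal E_3\to\mathcal E_N$. By Step 1, $W_3\oplus\mathbb R^{N-3}$ is a trivial bundle over $\mathcal E_3/\mathbb Z_3$. Hence $e(W_3)^2=p_1(W_3)=0$ there, where $e$ and $p_1$ are the Euler and Pontryagin classes. Pullback to a double cover is injective modulo $3$, so this contradicts (E1).

*Step 3: the remaining case.* Now $N=4$, and $\mathfrak S_4$ permutes the three saddles as it permutes the three partitions of $\{1,2,3,4\}$ into pairs. Write $W=W_4$. The representation $U$ is induced from a character $\chi$ of $\langle(12),(13)(24)\rangle$.

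Let $g$ be an involution. Since $\mathcal E_4$ is simply connected, the generator $t$ of $H^1(\mathcal E_4/\langle g\rangle;\mathbb F_2)$ has nonzero square. A representation in which $g$ has $d\le3$ eigenvalues $-1$ has Stiefel–Whitney class $(1+t)^d$, which therefore determines $d$. By Step 1, involutions have equal traces on $U$ and $W$. For $(12)$ and $(12)(34)$ this reads
$$\chi((12))=1,\qquad1+2\chi((13)(24))=-1.$$
Thus $\chi$ is the character of the line through $b_1=(1,1,-1,-1)$. We may identify $U$ with $W$ so that the oriented saddles become $\pm b_1,\pm b_2,\pm b_3$, where $b_2=(1,-1,1,-1)$ and $b_3=(1,-1,-1,1)$.

By (10), the matrix of $A_c$ in this basis is never diagonal. The group acts by signed permutation matrices that preserve the product of the three coordinates. Consequently the symmetric off-diagonal matrices form a copy of $W$, while the skew matrices form $W\otimes\mathrm{sgn}$. The off-diagonal part of $A_c$ is thus a nowhere zero section of $W\oplus(W\otimes\mathrm{sgn})$. Its top Stiefel–Whitney class $w_3(W)\,w_3(W\otimes\mathrm{sgn})$ must vanish over $\mathcal E_4/\mathfrak S_4$.

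By (E2), this class equals $w_3(W)^2$. Indeed, both vanish on $\langle(12),(34)\rangle$, which fixes $b_1$, and $\mathrm{sgn}$ is trivial on the other subgroup. This contradicts (E1). ∎

We can now solve Problem 1.

**Theorem 1.** *Let $n\ge2$ and $N\ge1$, and let Assumption 1 hold. Then*
$$\nu(n,N)=\begin{cases}N-1,&N\le2,\\ N+1,&N\ge3\text{ and }n\text{ odd},\\ 10,&(n,N)=(2,3),\\ \infty,&\text{otherwise.}\end{cases}$$
*In the last case there is no regular label-free feedback of any kind. A coordinate-free regular label-free feedback exists if and only if $N\le2$ or $(n,N)=(2,3)$.*

**Proof.** Lemma 2 gives the upper bounds and the coordinate-free examples. The matching lower bounds are (5) for $N\le2$, Lemma 7 for odd $n$, and Lemma 6 for $(2,3)$. Lemmas 5 and 6 give the nonexistence statements. ∎

**Corollary 1 (Reduced attitude).** *On $\mathbb S^2$ with at least four cones, every label-free feedback satisfying (R1) and (R2) has a degenerate equilibrium in some scene.*

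The theorem also applies to the obvious way of writing the Koditschek–Rimon formula on the sphere without a projection.

**Corollary 2 (The symmetric formula cannot be tuned).** *Let $n\ge2$, $N\ge3$ and $(n,N)\ne(2,3)$. Let $k:\mathcal S\to[3,\infty)$ be continuous, and $O(n+1)$-invariant if $n$ is odd. Then*
$$\phi_s(x)=\frac{1-x_d^\top x}{\big((1-x_d^\top x)^{k(s)}+\prod_i(\cos\theta_i-a_i^\top x)\big)^{1/k(s)}}$$
*has a degenerate critical point in some scene.*

**Proof.** The field $-\nabla\phi_s$ is label-free and satisfies (R1) and (R2). It is coordinate-free when $k$ is invariant. By Theorem 1, (R3) fails. ∎

**Remark 1.** The nonexistence of label-free navigation functions requires all targets to be allowed and all cones to be interchangeable. If one point of $\mathbb S^n$ is excluded as a target, a unit tangent field on its complement can replace $Jx_d$ in Lemma 2. This gives $N+1$ undesired equilibria in every dimension. If one cone is marked, taking $b=a_1$ in (2) and applying the proof of Lemma 1 center by center gives $N-1$.

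Theorem 1 does not exclude almost global stabilization with degenerate equilibria, and it does not cover nonsmooth or hybrid feedback. The lower bound $N+1$ is proved only for navigation functions.

## 4 Example

Take the spherical pendulum $\dot x=x\times u$ with three cones. With $\phi_s$ given by (1) and (4), the feedback
$$u=x\times\nabla\phi_s(x)$$
produces $\dot x=-\nabla\phi_s(x)$. It is safe and almost globally stabilizing in every scene, and it uses neither an ordering of the cones nor a reference frame.

Let $x_d=e_3$, and place three cones of equal half-angle less than $\pi/3$ on the equator, at longitudes $0$ and $\pm2\pi/3$. Then
$$P=\xi^3-1,\qquad Q=3\xi(\xi^3-4).$$
The seed has maxima at the south pole and at the three points with $\xi^3=4$. Since $Q=-9+18(\xi-1)^2+O(|\xi-1|^3)$, its ascending direction at each center is the meridian.

By Lemma 1 and symmetry, the closed loop has a source at the south pole. Going north along each of the three meridians, one meets a saddle, the cone, a second saddle, a source, and finally the target. There are thus four sources and six saddles, and $4-6=-2$ agrees with (5). These ten equilibria remain distinct and nondegenerate under every motion of the target and cones allowed by Assumption 1. By Theorem 1, no label-free navigation function has fewer, and none exists once a fourth cone is added.
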